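# The Price of Linearity in Distributionally Robust Multivariate Regression under the Wasserstein Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the Wasserstein *Distributionally Robust Optimization (DRO)* approach to *Multivariate Linear Regression (MLR)* can gain from nonlinear prediction rules when the data follow a Gaussian linear model. With $K$ responses, a norm as the loss and an $\ell_r$ transport cost, the largest ratio between the best linear and the best unrestricted robust risk is, up to absolute constants,
$$\frac{K^{1/(2\min\{r,2\})}}{(\log K)^{1/4}}+K^{|1/2-1/r|}.$$
For the Euclidean cost this is of order $(K/\log K)^{1/4}$, and clipping the predictions attains it. For the $\ell_r$ loss, the ratio is at most 7 when $r=2$ and grows as a power of $K$ for every other finite $r$.

## 1 Introduction

We study the robust prediction of $K$ responses $y$ from covariates $x$ when the test distribution may be anywhere in a Wasserstein ball. Chen and Paschalidis [1] formulated this problem for linear rules and relaxed it to two regularized regressions, MLR-SR and MLR-1S. They regard the linear setting as adequate, since nonlinear models can be obtained by transforming the inputs. We ask what is lost by using a linear rule on the original inputs in the case most favorable to it: the regression function is exactly linear and the covariates are Gaussian, as in their training data.

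Later work has refined the choice of the coefficient matrix. Sotudian, Chen and Paschalidis [2] replaced the relaxations by an exact operator-norm penalty, and Nietert and Kuhn [3] studied the regret of robust linear estimators. Several results suggest that little more can be gained. Affine estimators are minimax for the squared Euclidean loss under order-2 Wasserstein ambiguity around Gaussian distributions [4]. Linear estimates of one functional are nearly optimal under Gaussian noise [5], and also for Gaussian signals under bounded noise [6]. Juditsky and Nemirovski [7] proved near-optimality for vector targets under quadratic-type assumptions on the signal set and the loss.

Two obstructions to linearity are known from other settings. In worst-case recovery, the loss from linearity is governed by projection and extension constants [8]. For $K$-dimensional subspaces of $\ell_r$, the largest projection constant has order $K^{|1/2-1/r|}$ [9, 10], so this obstruction disappears at $r=2$. In the estimation of sparse signals under Gaussian noise, thresholding beats every linear rule [11]. Our examples adapt both ideas. In the second we reverse the roles, so that the signal is Gaussian and the noise is adversarial.

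Our main result is the exact order of the loss from linearity for every $r$, including the logarithmic factor. For $1<r<4$ it is polynomially larger than the projection constant. The lower bound applies to every method that returns a coefficient matrix, whatever its penalty, tuning or sample size. The upper bound holds for every Gaussian linear model, with any number of covariates. We know of no earlier bounds of this kind for Wasserstein regression with general norm losses.

Section 2 defines the problem. Section 3 states the guarantees, Section 4 gives the extremal examples, and Section 5 concludes. All proofs are in the Supplementary.

**Notational convention.** A prime denotes the transpose, and $\preceq$ is the semidefinite order. Throughout, $K\ge2$, $1\le r\le\infty$, $1/r+1/s=1$, and
$$t=\min\{r,2\},\qquad d=K^{|1/2-1/r|}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The $g_i$ are independent standard normal variables, $g=(g_1,\dots,g_K)$, and $e_k$ is the $k$-th unit vector. We write $\ell_q^K$ for the norm $\|\cdot\|_q$ on $\mathbb R^K$.

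## 2 Formulations

### 2.1 Linear and Unrestricted Regression

A *Gaussian linear model* is the law $\mathbb P$ of $(x,y)\in\mathbb R^p\times\mathbb R^K$, where
$$y=Tx+\eta,\qquad x\sim\mathcal N(0,\Sigma),$$
and $\eta$ is a centered Gaussian vector independent of $x$. Singular covariances are allowed. Let $l$ be a norm on $\mathbb R^K$, and let $W_1$ be the order-1 Wasserstein distance induced by $\|\cdot\|_r$ on $\mathbb R^{p+K}$. The robust risk of a Borel rule $f:\mathbb R^p\to\mathbb R^K$ is
$$R(f)=\sup_{W_1(\mathbb Q,\mathbb P)\le\epsilon}\mathbb E^{\mathbb Q}\,l(y-f(x)).$$
Let $R_{\rm lin}$ be its infimum over affine rules and $R_*$ its infimum over all rules.

**Definition 1 (Price of Linearity).** The quantity $\rho_r(l)$ is the supremum of $R_{\rm lin}/R_*$ over all $p$, all Gaussian linear models and all $\epsilon>0$.

Mixing $\mathbb Q$ with $\mathbb P$ shows that
$$\mathbb E^{\mathbb Q}\,l(y-f(x))\le R(f)\max\{1,\,W_1(\mathbb Q,\mathbb P)/\epsilon\}.\tag{1}$$
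Hence moving the center of the ball by $\delta\epsilon$ changes each robust risk by a factor of at most $1+\delta$. In particular, $\rho_r(l)$ is unchanged if only nonsingular models are admitted. Centering the ball at the empirical distribution $\hat{\mathbb P}_N$, as in [1], changes the ratio by at most a factor of 4 once $W_1(\hat{\mathbb P}_N,\mathbb P)\le\epsilon$.

### 2.2 A Coupling Perspective on the Formulation

For a $K\times p$ matrix $A$, put $\|A\|=\max_{\|v\|_r\le1}l(Av)$, and define
$$J=\min_A\ \big\{\mathbb E\,l((T-A)x)+\epsilon\|A\|\big\}.$$

**Theorem 2.1.** *In every Gaussian linear model, $R_*>0$ and*
$$J/2\le R_{\rm lin}\le J+2R_*.\tag{2}$$
*Moreover, suppose that $x$ and $\tilde x$ both have law $\mathcal N(0,\Sigma)$, with any dependence between them. Then $h=(x-\tilde x)/2$ satisfies*
$$\mathbb E\,l(Th)\le R_*\big(1+\mathbb E\|h\|_r/\epsilon\big).\tag{3}$$

Inequality (2) is a form of the known link between robustness and regularization [1, 2]. Inequality (3) says that no rule can defend against a perturbation that preserves the law of the covariates. We obtain upper bounds on $\rho_r(l)$ by constructing a good matrix $A$ from (3) alone.

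## 3 Performance Guarantees for Linear Rules

**Theorem 3.1.** *For all $K\ge2$ and $1\le r\le\infty$,*
$$\sup_l\rho_r(l)\ \asymp\ \frac{K^{1/(2t)}}{(\log K)^{1/4}}+K^{|1/2-1/r|},$$
*where the supremum is over all norms on $\mathbb R^K$.*

For fixed $r$ and large $K$, the theorem gives the following orders.

| Transport cost | Largest price of linearity |
|---|---|
| $r=1$ | $K^{1/2}$ |
| $1<r\le2$ | $K^{1/(2r)}/(\log K)^{1/4}$ |
| $2\le r<4$ | $(K/\log K)^{1/4}$ |
| $4\le r\le\infty$ | $K^{1/2-1/r}$ |

We next consider the loss suggested in [1], which uses the same norm as the transport cost.

**Theorem 3.2.**

1. *If $1\le r\le2$, then $\rho_r(\ell_r^K)\asymp K^{1/r-1/2}$. In addition, $\rho_2(\ell_2^K)\le7$.*
2. *If $2<r<\infty$, then*
$$\frac{K^{(r-2)/r^2}}{\sqrt{\log K}}\ \lesssim\ \rho_r(\ell_r^K)\ \lesssim\ \sqrt r\,K^{\min\{1/r,\ 1/2-1/r\}}.$$
3. *$\rho_\infty(\ell_\infty^K)\lesssim\sqrt{\log K}$.*

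For the Euclidean cost, we find the exponent for every finite $q$.

**Theorem 3.3.** *If $1\le q\le2$, then $\rho_2(\ell_q^K)\le7$. If $2<q<\infty$, then*
$$\frac{K^{(q-2)/q^2}}{\sqrt{\log K}}\ \lesssim\ \rho_2(\ell_q^K)\ \le\ C_q\,K^{(q-2)/q^2},$$
*where $C_q$ depends only on $q$.*

**Remark:** The experiments in [1] use the Euclidean norm for both the loss and the cost. Among matched pairs with finite $r$, this is the only one with a bounded price. The two exponents in Theorem 3.2(2) do not coincide. Their ratio is $\max\{2/r,1-2/r\}$, which is at least $1/2$ and tends to 1 at both ends of the range.

## 4 Extremal Examples

The two families below supply all the lower bounds in Section 3. Both take $y=\lambda Tx$ with $\lambda$ large, so that perturbations of the response are negligible. We use the Hartley matrix
$$H_{jk}=K^{-1/2}\big(\cos(2\pi jk/K)+\sin(2\pi jk/K)\big).$$
It is symmetric and orthogonal, and $\|He_k\|_r\le\sqrt2/d$ for $r\ge2$.

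### 4.1 Isotropic Covariates

Let $p=K$ and $\Sigma=I$. Take $T=I$ if $r\le2$ and $T=H$ if $r>2$. The nonlinear rule clips each coordinate of $Tx$ to $[-b,b]$, where $b=\sqrt{2\log K}$, and multiplies the result by $\lambda$.

**Theorem 4.1.**

1. *Let $\beta=(b/K^{1/t})^{1/2}$ and $l(z)=\max\{\|z\|_\infty,\ \beta\|z\|_t\}$. Then $\rho_r(l)\ge\frac1{32}(K^{1/t}/b)^{1/2}$.*
2. *If $r\ge2$ and $2<q<\infty$, then $\rho_r(\ell_q^K)\ge K^{(q-2)/q^2}/(40b)$.*

Clipping removes a large perturbation of one prediction and leaves typical data almost unchanged. A linear rule can suppress such perturbations only by shrinking every prediction on every input.

### 4.2 Collinear Covariates

Let $x=\Gamma g$ for an injective $p\times K$ matrix $\Gamma$, and let $T\Gamma=I$. The nonlinear rule returns $\lambda$ times a minimizer of $z\mapsto\|x-\Gamma z\|_r$. Our choices of $\Gamma$ are classical. One is Sobczyk's badly complemented subspace [9], and the other is a nearly Euclidean subspace of $\ell_1^p$ of proportional dimension [12].

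**Theorem 4.2.**

1. *If $r\ge2$ and $l(z)=\|(z,Hz)\|_r$, then $\rho_r(l)\gtrsim d$.*
2. *If $r\le2$, then $\rho_r(\ell_r^K)\gtrsim d$.*

**Remark:** The lower bound on $R_{\rm lin}$ uses only translations of $\mathbb P$, and shrinking the ambiguity set cannot increase $R_*$. Both theorems therefore also hold for Wasserstein balls of every higher order, including order $\infty$.

## 5 Conclusions

Even in a correctly specified Gaussian linear model, nonlinear rules can reduce the Wasserstein robust risk by a power of the number of responses. We found the exact order of the largest reduction over norm losses for every $\ell_r$ transport cost. A tighter penalty on the coefficient matrix cannot recover this factor, whereas clipping or projection does so in the extremal examples. The exact exponent for the matched $\ell_r$ loss with $2<r<\infty$ remains open.

## Supplementary

### A. Proof of Theorem 2.1

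Put $L=\max_{\|w\|_r\le1}l(w)$. We repeatedly use the inequality $l(u+v)+l(u-v)\ge2l(v)$.

For every rule $f$, the symmetry of $\eta$ gives $R(f)\ge\mathbb E\,l(\eta)$. Translating $y$ by $\pm\epsilon w$ gives $R(f)\ge\epsilon L>0$. The loss of the rule $x\mapsto Ax$ is $(\|A\|+L)$-Lipschitz in $(x,y)$, so its robust risk is at most
$$\mathbb E\,l((T-A)x)+\mathbb E\,l(\eta)+\epsilon\|A\|+\epsilon L.$$
This proves the upper bound in (2).

For $f(x)=Ax+c$, the symmetry of $x$ gives $R(f)\ge\mathbb E\,l((T-A)x)$. Translating $x$ by $\pm\epsilon v$, with $\|v\|_r\le1$, gives $R(f)\ge\epsilon\|A\|$. Averaging these two bounds proves the lower bound in (2).

For (3), take $\eta$ independent of $(x,\tilde x)$ and write
$$2Th=\big(Tx+\eta-f(\tilde x)\big)-\big(T\tilde x+\eta-f(\tilde x)\big).$$
The law of $(\tilde x,Tx+\eta)$ is within distance $2\mathbb E\|h\|_r$ of $\mathbb P$, and $(\tilde x,T\tilde x+\eta)$ has law $\mathbb P$. By (1),
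$$2\,\mathbb E\,l(Th)\le R(f)\big(2+2\mathbb E\|h\|_r/\epsilon\big).$$
Take the infimum over $f$. ∎

### B. Three Lemmas

In Sections B–E we assume $\Sigma\succ0$, as (1) permits. We rescale the data so that $\epsilon=1$, and then replace $T$ by $T/R_*$ in both $J$ and (3). With this normalization,
$$R_{\rm lin}/R_*\le J+2,\qquad\mathbb E\,l(Th)\le1+\mathbb E\|h\|_r\tag{4}$$
for every $h$ as in Theorem 2.1. It remains to bound $J$.

Write $|v|_\Sigma=(v'\Sigma^{-1}v)^{1/2}$. We use throughout that the expected seminorm of a centered Gaussian vector is monotone in its covariance, which follows from Jensen's inequality.

**Lemma B.1.**

1. *If $h$ is centered Gaussian with covariance $\preceq a^2\Sigma$, where $a>0$, then $\mathbb E\,l(Th)\le a+\mathbb E\|h\|_r$.*
2. *Let $\mu_m=\mathbb E\max_{i\le m}|g_i|$. Every subspace $\mathcal F\subseteq\mathbb R^p$ contains a subspace, of codimension less than $m$ in $\mathcal F$, on which*
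$$l(Tv)\le|v|_\Sigma/\mu_m+\|v\|_r.$$
3. *For every $v$, we have $l(Tv)\le2|v|_\Sigma+\|v\|_r$.*

*Proof.* For part 1, let $w$ be an independent centered Gaussian vector with covariance $\Sigma-\operatorname{Cov}(h/a)$. Apply (4) to the pair $w\pm h/a$.

Suppose that part 2 fails. We can then choose successively $v_1,\dots,v_m\in\mathcal F$, orthonormal for $|\cdot|_\Sigma$, such that
$$l(Tv_i)>1/\mu_m+\|v_i\|_r\quad\text{for all }i.$$
Write $x=\sum_ig_iv_i+w$, with $w$ independent of the $g_i$. Let $i^*$ maximize $|g_i|$, and obtain $\tilde x$ by changing the sign of $g_{i^*}$. Given the absolute values, the signs of the $g_i$ are uniform, so $\tilde x$ has the same law as $x$. Here $h=g_{i^*}v_{i^*}$, and (4) becomes
$$\frac{\mu_m}{m}\sum_il(Tv_i)\le1+\frac{\mu_m}{m}\sum_i\|v_i\|_r.$$
This is a contradiction.

Part 3 is the case $m=1$, since $\mu_1=\sqrt{2/\pi}$. ∎

**Lemma B.2.** *There is a $p\times K$ matrix $U$ with $J=\operatorname{tr}(TU)$ such that, for all $A$ and $D$,*
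$$\operatorname{tr}(AU)\le\|A\|,\qquad\operatorname{tr}(DU)\le\mathbb E\,l(Dx).$$
*It has the form $U=\mathbb E[u\xi']$, where $(u,\xi)$ is a finitely supported random pair, $\|u\|_r\le1$, and $\xi$ lies in the dual unit ball of $l$.*

*Proof.* As a function of $T$, the quantity $J$ is a seminorm bounded by both $\|T\|$ and $\mathbb E\,l(Tx)$. The Hahn–Banach theorem gives a supporting functional $\operatorname{tr}(\,\cdot\,U)$ at $T$. The unit ball dual to the operator norm is the convex hull of the matrices $u\xi'$ described in the statement. ∎

Let $\mathcal E$ be the column space of $U$, so that $\dim\mathcal E\le K$. If $U=0$ there is nothing to prove, so we assume $\mathcal E\ne\{0\}$. The lemma implies that
$$J\le\|A\|+\mathbb E\,l(Dx)\quad\text{whenever }A+D=T\text{ on }\mathcal E.\tag{5}$$

**Lemma B.3.** *Let $r<\infty$. There are a Euclidean norm $|\cdot|$ on $\mathcal E$ and a linear projection $P$ onto $\mathcal E$ such that*
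$$|Pz|\le\|z\|_r\quad(z\in\mathbb R^p),\qquad\|v\|_r\le d\,|v|\quad(v\in\mathcal E).$$
*The expected $\ell_r$ norm $\omega$ of the standard Gaussian vector of $(\mathcal E,|\cdot|)$ is at most $d\sqrt K$. If $r\ge2$, it is also at most $\sqrt{rK}$.*

*Proof.* This is a standard consequence of the following theorem of Lewis [10]. Discard the coordinates that vanish on $\mathcal E$, and put $n=\dim\mathcal E$. Then there is a positive probability vector $\nu$ such that, under the isometry $z\mapsto(z_j\nu_j^{-1/r})_j$ onto $L_r(\nu)$, the space $\mathcal E$ has an $L_2(\nu)$-orthonormal basis with $\sum_{i=1}^n\phi_i^2\equiv n$.

By Cauchy–Schwarz, $\|v\|_{L_\infty}\le\sqrt n\,\|v\|_{L_2}$ on $\mathcal E$. Hence $\|v\|_{L_q}\le n^{1/2-1/q}\|v\|_{L_2}$ for $v\in\mathcal E$ and $q\ge2$. Let $P$ be the orthogonal projection in $L_2(\nu)$.

For $r\ge2$, take $|v|=\|v\|_{L_2}$. Both inequalities follow at once. Each coordinate of $\sum_ig_i\phi_i$ has variance $n$, so $\omega\le\sqrt{rn}$.

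For $r<2$, take $|v|=\|v\|_{L_2}/d$. The two inequalities follow from $\|v\|_{L_r}\le\|v\|_{L_2}$ and
$$\|Pz\|_{L_2}^2\le\|z\|_{L_r}\|Pz\|_{L_s}\le d\,\|z\|_{L_r}\|Pz\|_{L_2}.$$
In both cases $\omega\le d\sqrt n$. ∎

### C. Proof of Theorem 3.1

The lower bound follows from Theorems 4.1(1) and 4.2.

For the upper bound we may assume $r<\infty$. Indeed, for a given model the $\ell_\infty$ cost is within a factor of 2 of some finite $\ell_r$ cost, and our constants do not depend on $r$.

Put $m=\lceil K^{1/4}\rceil\ge2$ and $\mu=\mu_m$. Then $\mu\ge1$ and $\mu\asymp\sqrt{\log K}$. Choose a basis $(v_i)$ of $\mathcal E$ that is orthonormal for $|\cdot|$ and orthogonal for $|\cdot|_\Sigma$, and put $\sigma_i=1/|v_i|_\Sigma$. If $\Pi$ is the $|\cdot|_\Sigma$-orthogonal projection onto $\mathcal E$, then
$$\Pi x=\sum_i\sigma_ig_iv_i,\qquad\sum_i\sigma_i^2v_iv_i'\preceq\Sigma.$$

Fix $\tau>0$. Let $\mathcal E_{\rm lo}$, $\mathcal E_{\rm mid}$ and $\mathcal E_{\rm hi}$ be spanned by the $v_i$ with $\sigma_i\le\tau$, with $\tau<\sigma_i\le\mu\tau$, and with $\sigma_i>\mu\tau$, respectively. Let $\mathcal F_1\subseteq\mathcal E_{\rm mid}$ be the subspace given by Lemma B.1(2). Its $|\cdot|$-orthogonal complement $\mathcal F_2$ in $\mathcal E_{\rm mid}$ has dimension less than $m$.

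Denote the $|\cdot|$-orthogonal projections onto $\mathcal E_{\rm lo},\mathcal F_1,\mathcal F_2,\mathcal E_{\rm hi}$ by $P_{\rm lo},P_1,P_2,P_{\rm hi}$, and set
$$A=T(P_{\rm hi}+P_1)P,\qquad D=T(P_{\rm lo}+P_2)\Pi.$$
Then $A+D=T$ on $\mathcal E$.

*Bound on $A$.* Let $\|z\|_r\le1$. The vectors $P_{\rm hi}Pz$ and $P_1Pz$ have $|\cdot|$-norm at most 1, and hence $\ell_r$ norm at most $d$. Their $|\cdot|_\Sigma$-norms are at most $1/(\mu\tau)$ and $1/\tau$, respectively. Parts 3 and 2 of Lemma B.1 give
$$\|A\|\le\frac{3}{\mu\tau}+2d.$$

*Bound on $D$.* The Gaussian vector $P_{\rm lo}\Pi x$ has covariance $\preceq\Sigma$ and expected $\ell_r$ norm at most $\tau\omega$. If $(w_j)$ is a $|\cdot|$-orthonormal basis of $\mathcal F_2$, then
$$\operatorname{Cov}(P_2\Pi x)\preceq\mu^2\tau^2\sum_jw_jw_j'\preceq\mu^2\tau^2\sum_{v_i\in\mathcal E_{\rm mid}}v_iv_i'\preceq\mu^2\Sigma.$$
The first of these inequalities also gives $\mathbb E\|P_2\Pi x\|_r\le d\mu\tau\sqrt m$. By Lemma B.1(1),
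$$\mathbb E\,l(Dx)\le1+\mu+\tau\big(\omega+d\mu\sqrt m\big).$$

Insert both bounds in (5) and optimize over $\tau$. Since $(d\sqrt m)^{1/2}\le d+\sqrt m$, we obtain
$$J\lesssim\mu+d+\sqrt{\omega/\mu}+\sqrt m\lesssim d+K^{1/8}+\sqrt{\omega/\mu}.$$
We have $K^{1/8}\lesssim(K/\log K)^{1/4}$, so only the last term remains. Lemma B.3 covers all cases:

- If $r\le2$, then $\omega\le K^{1/r}$.
- If $2\le r\le4$, then $\omega\le2\sqrt K$.
- If $4\le r\le\log K$, then $\omega/\mu\lesssim\sqrt K\le d^2$.
- If $r\ge\max\{4,\log K\}$, then $d\ge\sqrt K/e$, so $\omega\le ed^2$.

In each case, $\sqrt{\omega/\mu}\lesssim K^{1/(2t)}(\log K)^{-1/4}+d$. ∎

### D. Proof of Theorem 3.2

The lower bounds are Theorems 4.2(2) and 4.1(2). We prove two upper bounds.

*A bound by Gaussian comparison.* This argument is in the spirit of Maurey's extension theorem [13] and of the Gaussian comparison in [7]. Let $l=\ell_q^K$ and $r<\infty$. If $\zeta$ is a random vector and $\tilde\zeta\sim\mathcal N(0,\mathbb E\zeta\zeta')$, then
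$$\mathbb E\|\zeta\|_q\le c\,\mathbb E\|\tilde\zeta\|_q,\qquad c=\sqrt{\pi/2}\,K^{\max\{0,\,1/2-1/q\}}.\tag{6}$$
For $q\le2$, Jensen's inequality gives
$$\mathbb E\|\zeta\|_q\le\big\|\big((\mathbb E\zeta_k^2)^{1/2}\big)_k\big\|_q=\sqrt{\pi/2}\,\big\|(\mathbb E|\tilde\zeta_k|)_k\big\|_q\le\sqrt{\pi/2}\,\mathbb E\|\tilde\zeta\|_q.$$
The case $q>2$ follows by comparison with $\|\cdot\|_2$.

Take $(u,\xi)$ from Lemma B.2. If $r\le2$, replace $u$ by $Pu$, which leaves $U$ unchanged. Let $C=\mathbb Euu'$, and let $\tilde u\sim\mathcal N(0,C)$ be independent of $x$. Then $\mathbb E\|\tilde u\|_r\le\theta$, where $\theta=d$ for $r\le2$ and $\theta=\sqrt r$ for $r>2$. The first case follows from $\mathbb E|\tilde u|^2=\mathbb E|u|^2\le1$. The second follows from
$$\mathbb E\|\tilde u\|_r^r\le r^{r/2}\sum_j(\mathbb Eu_j^2)^{r/2}\le r^{r/2}.$$

Put $M=\Sigma(\Sigma+C)^{-1}$. By Lemma B.2 and (6),
$$J=\operatorname{tr}(T(I-M)U)+\mathbb E\,\xi'TMu\le\mathbb E\,l(T(I-M)x)+c\,\mathbb E\,l(TM\tilde u).$$
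The vector $M(x+\tilde u)$ is the conditional mean of $x$ given $x+\tilde u$. Comparing it with the estimates $0$ and $x+\tilde u$ shows that its error, $(I-M)x-M\tilde u$, has covariance below both $\Sigma$ and $C$. The two terms of this error are independent, so the same holds for each of them. Lemma B.1(1) now gives
$$J\le(1+c)(1+\theta).\tag{7}$$
With $q=r$, this yields $J\lesssim d$ for $r\le2$ and $J\lesssim\sqrt r\,d$ for $r>2$. With $r=2$ and $q\le2$, it yields $J+2\le4+\sqrt{2\pi}<7$.

*A bound by splitting rows.* Let $l=\ell_r^K$ with $2<r\le\infty$. By Lemma B.1(3), each row of $T$ is a functional dominated by $2|\cdot|_\Sigma+\|\cdot\|_r$. By Hahn–Banach, it is the sum of two functionals, each dominated by one of these terms. Thus $T=A+D$, where each row of $A$ has $\ell_s$ norm at most 1 and each coordinate of $Dx$ has variance at most 4. Therefore
$$J\le\|A\|+\mathbb E\|Dx\|_r\lesssim K^{1/r}\sqrt{\min\{r,\log K\}}.$$
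This gives the remaining assertions. ∎

### E. Proof of Theorem 3.3

The case $q\le2$ follows from (7), and the lower bound for $q>2$ is Theorem 4.1(2).

Let $q>2$, $n_0=\lceil K^{2/q}\rceil$ and $\tau=n_0^{-1/2}$. Group the eigenspaces of $\Sigma^{1/2}$ according to their eigenvalues:

- a bottom group, with eigenvalues at most $\tau$;
- one band $(\sigma,2\sigma]$ for each $\sigma=2^j\tau<1$, $j\ge0$;
- a top group containing the rest, whose eigenvalues exceed 1.

Since $J$ is a seminorm in $T$, it suffices to bound it at $TP_{\mathcal F}$ for each group $\mathcal F$ and add the results. Here $P_{\mathcal F}$ is the usual orthogonal projection.

*Top group.* Lemma B.1(3) gives $\|TP_{\mathcal F}\|\le3$.

*Bottom group.* Put $x_0=P_{\mathcal F}x$. For a set $\mathcal I$ of at most $n_0$ responses, let $h=\mathbb E[x_0\mid(Tx_0)_{\mathcal I}]$. This vector is Gaussian. Its covariance has rank at most $n_0$ and lies below both $\Sigma$ and $\tau^2I$, so $\mathbb E\|h\|_2\le1$. Since $(Th)_{\mathcal I}=(Tx_0)_{\mathcal I}$, Jensen's inequality and Lemma B.1(1) give
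$$\sum_{k\in\mathcal I}\big(\mathbb E|(Tx_0)_k|\big)^q\le\big(\mathbb E\|Th\|_q\big)^q\le2^q.$$
Summing over $\lceil K/n_0\rceil$ such sets and comparing Gaussian moments, we find
$$\mathbb E\|Tx_0\|_q\lesssim\sqrt q\,(K/n_0)^{1/q}\le\sqrt q\,K^{(q-2)/q^2}.$$

*A band.* Put $n=\lceil\sigma^{-2}\rceil$. Choose orthonormal vectors $v_1,v_2,\ldots\in\mathcal F$ greedily, each maximizing $\|Tv_i\|_q$. Stop after $n$ vectors, or earlier if they span $\mathcal F$. Let $Q$ be the orthogonal projection onto their span.

The vector $h=\sigma\sum_ig_iv_i$ has covariance $\preceq\Sigma$ and satisfies $\mathbb E\|h\|_2\le\sqrt2$. Hence $\mathbb E\|Th\|_q\le3$. Since $\operatorname{Cov}(Qx)\preceq4\operatorname{Cov}(h)$, we get $\mathbb E\|TQx\|_q\le6$. With squares and square roots taken coordinatewise, we also have
$$3\ge\mathbb E\|Th\|_q\ge\sqrt{2/\pi}\,\sigma\Big\|\Big(\sum_i(Tv_i)^2\Big)^{1/2}\Big\|_q\ge\sqrt{2/\pi}\,\sigma\Big(\sum_i\|Tv_i\|_q^q\Big)^{1/q}.$$
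Either $Q=P_{\mathcal F}$, or the greedy choice gives
$$\|T(P_{\mathcal F}-Q)\|\le\|Tv_n\|_q\le\frac4{\sigma n^{1/q}}\le4\sigma^{-(1-2/q)}.$$
The band therefore contributes at most $10\sigma^{-(1-2/q)}$. These bounds form a geometric series, whose sum is at most a constant depending on $q$ times $\tau^{-(1-2/q)}\lesssim K^{(q-2)/q^2}$. ∎

### F. Proofs of Theorems 4.1 and 4.2

We now drop the normalization (4). Suppose that a rule $f$ satisfies
$$l(Tx-f(x+h))\le\psi(x)+\kappa\|h\|_r$$
for all $h$ and all $x$ in the support of $\mathcal N(0,\Sigma)$. In the model $y=\lambda Tx$, the rule $\lambda f$ has robust risk at most $\lambda(\mathbb E\psi+\kappa\epsilon)+\epsilon L$. By (2), $R_{\rm lin}\ge\lambda J/2$, where $J$ is computed for $T$. Letting $\lambda\to\infty$ gives
$$\rho_r(l)\ge\frac{J}{2(\mathbb E\psi+\kappa\epsilon)}.\tag{8}$$

*Proof of Theorem 4.1.* For a parameter $a>0$, take $\epsilon=a$ if $r\le2$ and $\epsilon=a/d$ if $r>2$. In both cases,
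$$\|Th\|_t\le a\|h\|_r/\epsilon,\qquad\|T'e_k\|_r\le\sqrt2\,\epsilon/a.$$
Both losses in the theorem are invariant under sign changes. They lie between $\|\cdot\|_\infty$ and $\|\cdot\|_1$, because $1\le b\le\sqrt K$ implies $\beta\le1$.

To bound $J$ from below, write $A=ST$. If some $|S_{kk}|\ge1/2$, then testing $A$ on $T'e_k$ gives $\epsilon\|A\|\ge a/(2\sqrt2)$. Otherwise, average $\Delta(I-S)\Delta$ over all diagonal sign matrices $\Delta$. Convexity and sign invariance give
$$\mathbb E\,l((T-A)x)=\mathbb E\,l((I-S)g)\ge\mathbb E\,l(\operatorname{diag}(I-S)g)\ge\tfrac12\mathbb E\,l(g).$$
Choose $a=\beta K^{1/t}$ in part 1 and $a=K^{1/q}$ in part 2. Then $\mathbb E\,l(g)\ge\sqrt{2/\pi}\,a$, so $J\ge a/4$ in both parts.

Let $f(x)$ be $Tx$ clipped to $[-b,b]^K$. Its error on clean data satisfies
$$\mathbb E\,l(Tx-f(x))\le K\,\mathbb E(|g_1|-b)_+\le Ke^{-b^2/2}=1.$$
The additional error $w=f(x)-f(x+h)$ satisfies $\|w\|_\infty\le2b$ and $\|w\|_t\le a\|h\|_r/\epsilon$.

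In part 1, we have $\beta a=b$, so $l(w)\le2b+b\|h\|_r/\epsilon$. Thus (8) applies with $\mathbb E\psi+\kappa\epsilon\le1+3b\le4b$. It gives
$$\rho_r(l)\ge\frac a{32b}=\frac1{32}\big(K^{1/t}/b\big)^{1/2}.$$

In part 2, we have $t=2$, and
$$\|w\|_q\le(2b)^{1-2/q}\big(a\|h\|_r/\epsilon\big)^{2/q}\le2b\,a^{2/q}\big(1+\|h\|_r/\epsilon\big).$$
Thus (8) applies with $\mathbb E\psi+\kappa\epsilon\le5b\,a^{2/q}$. It gives $\rho_r(\ell_q^K)\ge a^{1-2/q}/(40b)$, as required. ∎

*Proof of Theorem 4.2.* Suppose that $l(z)\le\kappa_0\|\Gamma z\|_r$ for all $z$. Let $f(x)$ be the minimizer of $\|x-\Gamma z\|_r$ that has least Euclidean norm. The triangle inequality gives
$$l(z-f(\Gamma z+h))\le2\kappa_0\|h\|_r.$$
Since $J\le\epsilon\|T\|$, the minimizers defining $J$ stay bounded as $\epsilon\to0$, and their limit points satisfy $A\Gamma=I$. Hence (8) gives
$$\rho_r(l)\ge\frac{\min\{\|A\|:A\Gamma=I\}}{4\kappa_0}.\tag{9}$$

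For part 1, take $\Gamma z=(z,Hz)$, so that $\kappa_0=1$. If $A=[A_1,A_2]$ and $A_1+A_2H=I$, then
$$K=\sum_k\big[(HA_1He_k)_k+(A_2He_k)_k\big]\le\sum_k\big[l(A_1He_k)+l(A_2He_k)\big]\le\frac{2\sqrt2\,K\|A\|}{d}.$$
By (9), $\rho_r(l)\ge d/(8\sqrt2)$.

For part 2, let $p=100K$. There is a $p\times K$ sign matrix $\Gamma$ with $\|\Gamma z\|_1\ge p\|z\|_2/3$ for all $z$. To see this, take independent uniform sign rows $\gamma_j$. Khintchine's inequality gives $\mathbb E|\gamma_j'z|\ge1/\sqrt3$ for unit vectors $z$. Symmetrization and contraction give
$$\mathbb E\sup_{\|z\|_2=1}\Big(\mathbb E|\gamma_1'z|-\frac1p\sum_j|\gamma_j'z|\Big)\le2\sqrt{K/p}=\frac15,$$
and $1/\sqrt3-1/5>1/3$.

For this matrix, Hölder's inequality gives $\|\Gamma z\|_r\ge p^{1/r}\|z\|_2/3$. We may therefore take $\kappa_0=3d/p^{1/r}$. If $A\Gamma=I$, then
$$K=\sum_j\gamma_j'Ae_j\le pK^{1/s}\|A\|.$$
By (9),
$$\rho_r(\ell_r^K)\ge\frac{K^{1/r}p^{1/r-1}}{12d}\ge\frac{d}{120}.\qquad∎$$
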